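# The Necessity of Hypertrees for Computation on Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shafer (1991) defined hypertrees in an arbitrary lattice and showed that they are sufficient for local computation. When the domains are sets of variables, they are also known to be necessary. This paper proves necessity for every finite family of partitions of a set, provided that tables may be sparse and problems may be posed on any number of independent copies of the set.

The families fall into three classes. For a hypertree, tables with $N$ entries can be combined and marginalized in $O(N)$ operations. For a qualitative Markov tree that is not a hypertree, sum-product and max-sum programs need $N^{2-o(1)}$ operations in the worst case. For any other family of $n$ partitions, they need $\Omega(N^{n/(n-1)})$. Pairwise compatible probability distributions always have a joint distribution in the first two classes, and only there. Outside the first class, a near-linear algorithm of any kind would give one for orthogonal vectors, triangle detection, or hyperclique detection. Finally, when the partitions lie in a commuting lattice, iterated constraint propagation among finitely many feasible domains decides every problem if and only if there is a feasible hypertree cover.

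## 1. Introduction

For problems whose domains are sets of variables, hypertrees or hypertree covers have been shown to be necessary for

—extending consistent probability distributions to a joint distribution (Vorob'ev 1962),

—extending consistent relations, or tables with more general values (Beeri, Fagin, Maier, and Yannakakis 1983; Atserias and Kolaitis 2023),

—solving constraints in linear time, under standard hardness hypotheses (Brault-Baron 2013; Mengel 2025),

and

—solving constraints by iterated propagation (Atserias, Bulatov, and Dalmau 2007; Greco and Scarcello 2017).

The proofs all work with the variables. Most of them begin by finding a chordless cycle of variables, or a clique of variables that no domain contains.

Shafer (1991) showed that the positive theory does not need variables. Its domains can be taken from a lattice, and so they might be partitions of a set or spaces of linear forms. He wanted to isolate what hypertree computation really requires. He asked whether non-modular lattices yield any examples of computational interest, and he pointed out that no theory of equal generality describes iterative methods in the absence of a feasible hypertree cover.

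This paper supplies a converse theory for partitions. We fix an arbitrary family $H$ of $n$ partitions of a set $\Theta$. To obtain problems of increasing size we take independent copies of $\Theta$; in the case of variables, this amounts to giving each variable more values. A table lists at most $N$ blocks of a partition and attaches a number to each. We want to combine the tables and marginalize the result, using either addition and multiplication or maximization and addition. There are three possibilities.

—$H$ is a hypertree. Then $O(N)$ operations suffice.

—$H$ has a qualitative Markov tree, in the sense of Shafer, Shenoy, and Mellouli (1987), but is not a hypertree. Then the worst-case cost is $N^{2-o(1)}$.

—$H$ has no Markov tree. Then the worst-case cost is $\Omega(N^{n/(n-1)})$, and for some families this is its exact order.

Here a hypertree is a Markov tree whose adjacent partitions commute. This agrees with Shafer's definition in every lattice of partitions where his axioms hold for subsets.

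The same two dividing lines govern consistency. Pairwise compatibility implies joint compatibility exactly for Markov trees, and agreement on meets implies it exactly for hypertrees. For commuting lattices we also answer the question about iteration, in the case of constraint propagation. Iteration succeeds on all problems only when a single pass through a feasible hypertree cover would also succeed.

The main idea is that the missing variables can be manufactured. If a group of partitions cannot be separated into independent parts once the other partitions are held fixed, then a few copies of $\Theta$ carry one bit that is shared by exactly this group. Either all such groups fit on a tree, which is then a Markov tree, or the bits form an ordinary cyclic hypergraph inside $H$.

Several authors have gone beyond ordinary hypergraphs in particular directions. Carmeli and Kröll (2017) and a recent preprint (arXiv:2612.07381) study linear time when variables obey functional dependencies. Bringmann, Fischer, and Künnemann (2019) classify coordinatewise Boolean problems according to whether exhaustive search can be beaten. Majdoddin (2026) gives a dichotomy at the quadratic level for three lists over a finite alphabet. Our dichotomy is at the linear level, for any number of lists. For real linear forms, Blekherman, Sinn, and Velasco (2017) prove a consistency theorem for second moments. They build on Eisenbud, Green, Hulek, and Popescu (2006), whose linearly joined subspaces are essentially hypertrees.

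**Outline of the Paper.** Chapter 2 gives definitions. Chapter 3 finds the hidden variables. Chapter 4 applies them to consistency, and Chapter 5 to the cost of computation. Chapter 6 treats hypertree covers and iteration. Chapter 7 gives examples, and it shows that linear forms over an infinite field require only one copy of $\Theta$.

**Topics Not Discussed.** The unconditional lower bounds do not allow subtraction or division. For unrestricted algorithms we prove reductions only. We do not treat iteration among non-commuting partitions, or iterative methods that only approximate. We also leave aside the cost of computation when every table is required to be full.

## 2. Mathematical Preliminaries

This chapter reviews partitions and Markov trees, and it defines the computational problem.

### 2.1. Partitions

Let $\Theta$ be a non-empty set, finite or infinite. We call it the *frame*, and we call its partitions *domains*. We write $x\le y$ if $y$ refines $x$. The join $x\vee y$ is the coarsest common refinement, and the meet $x\wedge y$ is the finest common coarsening. Two points *agree on* $x$ if they lie in the same block of $x$.

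Two domains $x$ and $y$ *commute* if a block of $x$ and a block of $y$ intersect whenever they lie in the same block of $x\wedge y$. A *commuting lattice* is a lattice of domains, under these operations, in which every pair commutes. These are the lattices of partitions in which subsets satisfy Shafer's combination axiom, as one sees by applying the axiom to two single blocks.

It is classical that a commuting lattice is modular. Indeed, suppose $x\le z$, and suppose $\theta$ and $\theta'$ agree on $x\vee(y\wedge z)$. Choose $\omega$ agreeing with $\theta$ on $y$ and with $\theta'$ on $z$. Then $\omega$ also agrees with $\theta$ on $x$, so $\theta$ and $\theta'$ agree on $(x\vee y)\wedge z$. Thus $(x\vee y)\wedge z\le x\vee(y\wedge z)$.

A domain $x$ induces a partition of $\Theta^m$ whose blocks are products of $m$ blocks of $x$. We denote it by $x$ as well. Joins and meets can be computed one copy at a time.

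### 2.2. Markov Trees and Hypertrees

Fix a family $H=(h_1,\dots,h_n)$ of domains, and set $I=\{1,\dots,n\}$. A *tuple* is a sequence $(c_1,\dots,c_n)$ in which $c_i$ is a block of $h_i$. A point *realizes* the tuple if it lies in every $c_i$. Given points $\theta,\theta'$ and a set $X\subseteq I$, we write $\theta[X:\theta']$ for the tuple whose $i$th block contains $\theta'$ when $i\in X$ and contains $\theta$ otherwise.

A tree $T$ with node set $I$ is a *Markov tree* for $H$ if a tuple is realized whenever $c_i$ intersects $c_j$ for every edge $ij$ of $T$. This is one way of stating the definition of Shafer, Shenoy, and Mellouli (1987). We call $H$ a *hypertree* if it has a Markov tree in which adjacent domains commute. Both properties pass from $\Theta$ to $\Theta^m$.

An *outward ordering* of a tree is one in which each node $i$ after the first is adjacent to exactly one earlier node $b(i)$.

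**Lemma 2.1.** Suppose $H$ lies in a commuting lattice. Then $H$ is a hypertree if and only if it satisfies Shafer's definition: it can be numbered so that for each $i\ge2$ there is $b(i)<i$ with

$$h_i\wedge(h_1\vee\dots\vee h_{i-1})=h_i\wedge h_{b(i)}.\tag{2.1}$$

**Proof:** Suppose (2.1) holds, and join each $i\ge2$ to $b(i)$. Consider a tuple whose adjacent blocks intersect, and suppose inductively that $\theta\in c_1\cap\dots\cap c_{i-1}$. Choose $\theta'\in c_i\cap c_{b(i)}$. The two points agree on the right-hand side of (2.1), and hence on the left-hand side. By commutation there is a point in $c_1\cap\dots\cap c_i$.

Conversely, number a Markov tree outward. Suppose $\theta$ and $\theta'$ agree on $h_i\wedge h_{b(i)}$. Let $X$ consist of the nodes on $i$'s side of the edge from $i$ to $b(i)$. Adjacent blocks of $\theta[X:\theta']$ intersect, so some point realizes this tuple. That point agrees with $\theta'$ on $h_i$ and with $\theta$ on $h_1,\dots,h_{i-1}$. So $\theta$ and $\theta'$ agree on the left-hand side of (2.1). This proves $\le$, and $\ge$ is obvious. ∎

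### 2.3. Subtrees of a Tree

We need the following theorem of Duchet (1978), Flament (1978), and Slater (1978).

**Lemma 2.2.** Consider a family of non-empty subsets of $I$. Either there is a tree on $I$ in which every member is connected, or the family has members $S_1,\dots,S_k$ satisfying one of these conditions:

(i) $k\ge3$, every $k-1$ of the sets have a common element, and all $k$ do not;

(ii) $k\ge4$, and two of the sets intersect exactly when their indices are consecutive modulo $k$.

### 2.4. Problems and Programs

A *problem* for $H$ consists of a positive integer $m$ and *lists* $R_1,\dots,R_n$, where $R_i$ is a finite set of blocks of $h_i$ in $\Theta^m$. Its *size* is the length of its longest list. A *solution* is a realized tuple in $R_1\times\dots\times R_n$.

A table attaches a number $Z_{i,c}$ to each $c\in R_i$; unlisted blocks are impossible. In the probability example and the dynamic programming example, respectively, combining the tables and marginalizing completely gives

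$$\sum_{\text{solutions}}\ \prod_i Z_{i,c_i}\qquad\text{and}\qquad\max_{\text{solutions}}\ \sum_i Z_{i,c_i}.\tag{2.2}$$

A *sum-product program* computes the first expression from the inputs $Z_{i,c}$ and positive constants, by a fixed sequence of binary additions and multiplications. A *max-sum program* computes the second, for all real inputs, from the inputs and real constants, by binary maximizations and additions. The program may be designed with complete knowledge of the lists. Its *length* is its number of operations.

Let $C_H(N)$ be the length of the shortest program, maximized over all problems of size at most $N$ that have a solution. Our results hold for either kind of program. Implicit constants may depend on $\Theta$ and $H$.

## 3. Hidden Variables

This chapter shows what a family must contain if it is not a hypertree. We make no assumption about the lattice that $H$ generates. Section 3.1 defines linked sets, Section 3.2 turns them into variables, and Section 3.3 deals with Markov trees that are not hypertrees.

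### 3.1. Linked Sets

Suppose $X\subseteq S\subseteq I$. We say that $X$ is *detachable from* $S$ if $\theta[X:\theta']$ is realized whenever $\theta$ and $\theta'$ agree on every $h_i$ with $i\notin S$. We call $S$ *linked* if it has at least two elements and only $\varnothing$ and $S$ are detachable from it.

Detachability is a multivalued dependency, and the next lemma is a form of the dependency basis of Fagin (1977).

**Lemma 3.1.** A union of sets detachable from $S$ is detachable from $S$. Every $S$ is a disjoint union of sets detachable from it, each of which is linked or a singleton.

**Proof:** Suppose $X$ is detachable from $S$. Let $\theta$ and $\theta'$ agree outside $S$, and let $\omega$ realize $\theta[X:\theta']$. We make three observations.

First, $S-X$ is detachable from $S$, because $\theta[S-X:\theta']=\theta'[X:\theta]$.

Second, if $Y$ is detachable from $S$, then so is $X\cup Y$. For $\omega$ and $\theta'$ agree outside $S$, and $\theta[X\cup Y:\theta']=\omega[Y:\theta']$.

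Third, if $Y$ is detachable from $X$, then it is detachable from $S$. For $\theta$ and $\omega$ agree outside $X$, and $\theta[Y:\theta']=\theta[Y:\omega]$.

Now use induction on $|S|$. If $S$ has at least two elements and is not linked, divide it into two non-empty detachable sets and decompose each. By the third observation, the pieces are detachable from $S$. ∎

**Lemma 3.2.** If every linked set is connected in a tree $T$ on $I$, then $T$ is a Markov tree for $H$.

**Proof:** Let $b$ be a node and $C$ a component of $T-b$. Decompose $I-\{b\}$ by Lemma 3.1. Each piece is connected and avoids $b$, so $C$ is a union of pieces. Hence $\theta[C:\theta']$ is realized whenever $\theta$ and $\theta'$ agree on $h_b$.

Number $T$ outward, and consider a tuple whose adjacent blocks intersect. Suppose $\theta\in c_1\cap\dots\cap c_{i-1}$, and choose $\theta'\in c_i\cap c_{b(i)}$. The component $C$ of $T-b(i)$ that contains $i$ contains no earlier node. So a point realizing $\theta[C:\theta']$ lies in $c_1\cap\dots\cap c_i$. By induction, the tuple is realized. ∎

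### 3.2. Families Without a Markov Tree

Each linked set can be made to share one bit.

**Lemma 3.3.** If $S$ is linked, then there are points $p^0$ and $p^1$ in some $\Theta^m$ such that

(i) for $X\subseteq S$, the tuple $p^0[X:p^1]$ is realized only if $X=\varnothing$ or $X=S$, and

(ii) $p^0$ and $p^1$ agree on $h_i$ if and only if $i\notin S$.

**Proof:** Use one copy of $\Theta$ for each non-empty proper subset $X$ of $S$. In that copy, let $p^0$ and $p^1$ be points $\theta$ and $\theta'$ showing that $X$ is not detachable. This gives (i), and it gives agreement outside $S$. If the points agreed on $h_i$ for some $i\in S$, then $p^0$ would realize $p^0[\{i\}:p^1]$, contrary to (i). ∎

We say that subsets $e_1,\dots,e_n$ of $\{1,\dots,k\}$ form a *simplex* if $k\ge3$ and the maximal ones are exactly the $k$ subsets of size $k-1$. They form a *cycle* if $k\ge4$ and the maximal ones are exactly the $k$ pairs $\{v,v+1\}$, taken modulo $k$. In both cases $k\le n$.

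**Theorem 3.4.** Suppose $H$ has no Markov tree. Then there is a simplex or cycle $e_1,\dots,e_n$ with the following property. For every $r\ge2$ there are $m=O(\log r)$ and a map

$$\pi:\{0,\dots,r-1\}^k\to\Theta^m$$

such that

(i) $\pi(a)$ and $\pi(a')$ agree on $h_i$ if and only if $a_v=a'_v$ for all $v\in e_i$, and

(ii) if a tuple whose $i$th block contains $\pi(a^i)$ for each $i$ is realized, then there is a single $a$ that coincides with each $a^i$ on $e_i$.

**Proof:** By Lemmas 3.2 and 2.2, there are linked sets $S_1,\dots,S_k$ satisfying one of the conditions of Lemma 2.2. Set $e_i=\{v\mid i\in S_v\}$. Under the first condition the $e_i$ form a simplex, and under the second they form a cycle.

For each $v$ and each of the $\lceil\log_2r\rceil$ binary digits of $a_v$, reserve a group of copies of $\Theta$. In this group, let $\pi(a)$ be the point $p^0$ or $p^1$ that Lemma 3.3 provides for $S_v$, according to the digit. Statement (i) follows from Lemma 3.3(ii).

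For (ii), fix $v$ and a digit. Let $X$ be the set of $i\in S_v$ for which this digit of $a^i_v$ is 1. In the corresponding group of copies, the tuple is $p^0[X:p^1]$. By Lemma 3.3(i), $X$ is empty or equal to $S_v$. So $a^i_v$ is the same for all $i\in S_v$, and we take $a_v$ to be this common value. ∎

By (i), we may identify assignments of values to the variables in $e_i$ with certain blocks of $h_i$. By (ii), lists of such blocks have exactly the solutions that they would have in the ordinary hypergraph $e_1,\dots,e_n$.

### 3.3. Markov Trees That Are Not Hypertrees

Two vectors $u,v\in\{0,1\}^d$ are *orthogonal* if there is no $t$ with $u_t=v_t=1$. The following construction is a simple instance of what Majdoddin (2026) calls an orthogonal-vectors gadget.

**Lemma 3.5.** Suppose $H$ has a Markov tree but is not a hypertree. Then there are indices $i\neq j$ with the following property. For all $U,V\subseteq\{0,1\}^d$ there is a problem on $\Theta^d$, of size $\max(|U|,|V|)$, in which $R_i$ and $R_j$ are in one-to-one correspondence with $U$ and $V$. Vectors $u\in U$ and $v\in V$ occur together in a solution if and only if they are orthogonal.

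**Proof:** The Markov tree has an edge $ij$ whose domains do not commute. Form the bipartite graph in which a block of $h_i$ is adjacent to the blocks of $h_j$ that it intersects. Its components correspond to the blocks of $h_i\wedge h_j$, and one of them is not complete. So two vertices are at distance three. This gives blocks $a_0,a_1$ of $h_i$, blocks $b_0,b_1$ of $h_j$, and points

$$\alpha\in a_1\cap b_0,\qquad\omega\in a_0\cap b_0,\qquad\beta\in a_0\cap b_1,\qquad\text{with }a_1\cap b_1=\varnothing.$$

Let $L$ and $L'$ be the sides of the edge containing $i$ and $j$, respectively. Adjacent blocks intersect in both $\omega[L:\alpha]$ and $\omega[L':\beta]$, so both tuples are realized.

Turn each $u\in U$ into a point of $\Theta^d$ by replacing 0 with $\omega$ and 1 with $\alpha$. For $l\in L$, list the blocks of $h_l$ containing these points. Treat $V$ and $L'$ in the same way, with $\beta$ in place of $\alpha$.

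If $u_t=v_t=1$, then the blocks for $u$ in $R_i$ and for $v$ in $R_j$ are disjoint. If $u$ and $v$ are orthogonal, use $u$ throughout $L$ and $v$ throughout $L'$. In each copy this gives the tuple of $\omega$, or $\omega[L:\alpha]$, or $\omega[L':\beta]$. So it gives a solution. ∎

## 4. Consistency

This chapter extends the theorems of Vorob'ev (1962) and Beeri et al. (1983) to arbitrary partitions. Their notion of consistency has two generalizations, and these characterize Markov trees and hypertrees, respectively.

We treat two kinds of *potential* in parallel: finite sets, and probability distributions with finite support. The marginal of a set on a domain is the list of blocks that it intersects. The marginal of a distribution is defined as usual.

Suppose $\varphi_i$ is a potential on the blocks of $h_i$ in $\Theta^m$, for $i\in I$. The $\varphi_i$ are *jointly compatible* if they are the marginals of one potential on $\Theta^m$. They are *pairwise compatible* if this is true of every two of them. They *agree on meets* if $\varphi_i$ and $\varphi_j$ always have the same marginal on $h_i\wedge h_j$. Each condition implies the next.

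**Theorem 4.1.** For either kind of potential, $H$ has a Markov tree if and only if, for every $m$, pairwise compatible potentials are jointly compatible. If $H$ has no Markov tree, then for some $m$ there are pairwise compatible distributions whose supports have no solution at all.

**Proof:** Sufficiency is the familiar outward pass, and it uses only the compatibility of adjacent pairs. For distributions, number the tree outward and draw $c_1$ from $\varphi_1$. Then draw each $c_i$ conditionally on $c_{b(i)}$, using a distribution on $\Theta^m$ with marginals $\varphi_i$ and $\varphi_{b(i)}$. Each $c_i$ has distribution $\varphi_i$ and intersects $c_{b(i)}$. So the random tuple is realized, and we choose one realizing point for each of its values. For sets, each listed block extends outward to a solution, and we choose one point for each solution.

Now suppose there is no Markov tree, and apply Theorem 3.4 with $r=2$. For each subset $e$ of a maximal $e_i$, define a distribution $\nu_e$ on $\{0,1\}^e$ as in the classical counterexamples.

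—In a simplex, each assignment with exactly one 1 has probability $1/(k-1)$, and the zero assignment has the remaining probability.

—In a cycle, $\nu_e$ is uniform if $|e|\le1$. On $\{k,1\}$ it is uniform over the two unequal pairs. On every other $\{v,v+1\}$ it is uniform over the two equal pairs.

If $e'\subseteq e$, then $\nu_{e'}$ is a marginal of $\nu_e$. Let $\varphi_i$ be $\nu_{e_i}$, regarded as a distribution on blocks. Since $\nu_{e_i}$ and $\nu_{e_j}$ agree on $e_i\cap e_j$, they have a common extension to $\{0,1\}^k$. Its image under $\pi$ shows that $\varphi_i$ and $\varphi_j$ are compatible, and that their supports are compatible as sets.

A solution of the supports would give a single $a\in\{0,1\}^k$ allowed by every $\nu_{e_i}$. In a cycle, this means $a_1=\dots=a_k\ne a_1$. In a simplex, every $k-1$ coordinates would add to 1. Then all the coordinates would be equal, and $(k-1)a_1=1$. Both are impossible. ∎

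**Theorem 4.2.** For either kind of potential, $H$ is a hypertree if and only if, for every $m$, potentials that agree on meets are jointly compatible.

**Proof:** Two potentials on commuting domains are compatible if they agree on the meet. For distributions, draw a block of the meet, and then draw the two blocks independently within it. For sets, take a point from each non-empty intersection of listed blocks. So in a hypertree the outward pass applies.

If $H$ has no Markov tree, Theorem 4.1 gives a counterexample. If it has one but is not a hypertree, use the notation of Lemma 3.5. Let $\alpha'$ realize $\omega[L:\alpha]$, and let $\beta'$ realize $\omega[L':\beta]$. Concentrate $\varphi_l$ on the block of $\alpha'$ for $l\in L$, and on the block of $\beta'$ for $l\in L'$.

If $l\in L$ and $l'\in L'$, then $\omega$ agrees with $\alpha'$ on $h_{l'}$ and with $\beta'$ on $h_l$. Hence $\alpha'$ and $\beta'$ agree on $h_l\wedge h_{l'}$. So the potentials agree on meets. But $\varphi_i$ and $\varphi_j$ are concentrated on the disjoint blocks $a_1$ and $b_1$. ∎

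## 5. Computational Theory

Section 5.1 gives unconditional bounds for programs. Section 5.2 gives reductions that apply to all algorithms.

### 5.1. The Cost of Programs

**Theorem 5.1.** Let $H$ be any family of $n$ partitions.

(i) If $H$ is a hypertree, then $C_H(N)=O(N)$.

(ii) If $H$ has a Markov tree but is not a hypertree, then $C_H(N)=O(N^2)$, and $C_H(N)\ge N^{2-\varepsilon}$ for every $\varepsilon>0$ and all sufficiently large $N$.

(iii) If $H$ has no Markov tree, then $C_H(N)=\Omega(N^{n/(n-1)})$.

The lower bounds need only $m=O(\log N)$ copies of $\Theta$, with a constant depending on $\varepsilon$ in (ii).

Once Chapter 3 is available, the lower bounds follow by established methods. We use parse trees as Jerrum and Snir (1982) do; see Fan, Koutris, and Zhao (2024) for their application to ordinary hypergraphs.

Each line of a sum-product program computes a polynomial. A *parse tree* for a line is obtained by tracing back one argument of each addition and both arguments of each multiplication. Since nothing cancels, the monomials of the line are exactly the products of the inputs at the leaves of its parse trees.

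If a line occurs in a parse tree for the output, we may replace its subtree with any other parse tree for that line, and we again obtain a monomial of the output. We call this *exchange*. Suppose the inputs are divided into groups and each output monomial has one input from each group. Then exchange shows that all monomials of such a line draw on the same groups.

Our arguments depend only on which monomials occur in the output, so they also cover max-sum programs. Indeed, read maximization as addition and addition as multiplication, and let $E$ be the set of exponent vectors of the resulting monomials. The original program computes $\max_{e\in E}(\gamma_e+e\cdot Z)$ for some constants $\gamma_e$. Replacing $Z$ by $\lambda Z$ and letting $\lambda\to\infty$, we see that $E$ has the same convex hull as the indicator vectors of the solutions. These zero-one vectors are all vertices of the hull, and the hull has no other integer points. So $E$ consists of exactly these vectors.

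Call a bipartite graph *$t$-free* if no $t$ vertices on one side have $t$ common neighbors. The argument for the next lemma follows Mehlhorn (1979) and Pippenger (1980).

**Lemma 5.2.** Let $t\ge2$. Suppose the output monomials of a program are $X_uY_v$, where $uv$ ranges over the $M$ edges of a $t$-free graph. Then the program has length at least $M/(2t^2)$.

**Proof:** If the monomials of a line $g$ are single inputs from one group, let $A(g)$ be the corresponding set of vertices. Fix a parse tree for each edge $uv$. It contains a product of two such lines $g_1$ and $g_2$, with $u\in A(g_1)$ and $v\in A(g_2)$. By exchange, every pair in $A(g_1)\times A(g_2)$ is an edge.

If both sets have fewer than $t$ elements, charge $uv$ to this product. A product receives fewer than $t^2$ charges.

Otherwise, suppose by symmetry that $|A(g_1)|\ge t$. Follow the parse tree from $X_u$ up to $g_1$, and charge $uv$ to the first line $g$ with $|A(g)|\ge t$. This line is an addition. The vertex $u$ belongs to an argument of $g$ whose set has fewer than $t$ elements, so $g$ leaves fewer than $2t$ possibilities for $u$. The vertex $v$ is a common neighbor of $A(g)$, so there are fewer than $t$ possibilities for $v$. Thus an addition receives fewer than $2t^2$ charges. ∎

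**Lemma 5.3.** For fixed $t\ge2$ and all $N\ge2$, there are sets $U$ and $V$, each consisting of $N$ zero-one vectors of dimension $O(\log N)$, whose orthogonality graph is $t$-free and has at least $\frac12N^{2-24/t}-1$ edges.

**Proof:** Choose $2N$ vectors of dimension $d=\lceil12t\ln N\rceil$, with independent coordinates equal to 1 with probability $1/t$. Given $t$ vectors on each side, a coordinate has a 1 on both sides with probability at least $1/4$. So the graph fails to be $t$-free with probability at most $N^{2t}e^{-d/4}\le N^{-t}$.

A given pair is orthogonal with probability

$$(1-t^{-2})^d\ge e^{-2d/t^2}\ge\tfrac12N^{-24/t}.$$

The graphs that are not $t$-free contribute at most $N^{2-t}\le1$ to the expected number of edges. So some $t$-free graph has the required number.

To make the vectors distinct, append a binary name followed by zeros to those in $U$, and zeros followed by a binary name to those in $V$. This does not change the graph. ∎

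**Proof of Theorem 5.1:** The upper bounds come from the usual inward pass. To remove a leaf $i$ with neighbor $b$, multiply the entry for each $c\in R_b$ by the sum of the entries for the blocks in $R_i$ that intersect $c$. Delete $c$ if there are none. This takes $O(N^2)$ operations. If $h_i$ and $h_b$ commute, the sum depends only on the block of $h_i\wedge h_b$ containing $c$, and all the sums together take $O(N)$ operations. Finally, add the entries at the root. The max-sum case is the same.

For the lower bound in (ii), apply Lemma 3.5 to the vectors of Lemma 5.3. Replace all inputs outside the lists $R_i$ and $R_j$ with 1. The result follows from Lemma 5.2, with $t>24/\varepsilon$.

For (iii), apply Theorem 3.4, and let $R_i$ consist of all $r^{|e_i|}$ assignments to $e_i$. Keep one list for each of the $k$ maximal sets, and replace the other inputs with 1. The output monomials now correspond to the $r^k$ assignments $a$.

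Fix a parse tree for each $a$. Choose a lowest line in it that draws on at least two lists. This line is a product whose arguments draw on one list each, say $R_i$ and $R_j$.

Suppose the same line is chosen for $a$ and $a'$. By exchange, some output monomial uses $a'$ on $e_i$ and $a$ on the other maximal sets. Each variable in $e_i$ belongs to another maximal set, so $a$ and $a'$ coincide on $e_i$. In the same way, they coincide on $e_j$.

In a simplex, $e_i\cup e_j$ contains all the variables. So the program has at least $r^k$ products, while the problem has size $r^{k-1}$. In a cycle, $e_i\cup e_j$ contains at least three variables. So there are at least $r^3$ products, while the problem has size $r^2$. Take $r$ as large as $N$ permits. Both $k/(k-1)$ and $3/2$ are at least $n/(n-1)$. ∎

The exponent in (iii) cannot be raised for any $n\ge3$. If $\Theta=\{0,1\}^n$ and $h_i$ records every coordinate but the $i$th, then there is no Markov tree. Yet a problem of size $N$ has at most $N^{n/(n-1)}$ solutions, by the inequality of Loomis and Whitney (1949).

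### 5.2. Arbitrary Algorithms

The *orthogonal vectors problem* asks whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair. The *$k$-hyperclique problem* gives $N$ sets of $k-1$ vertices and asks whether some $k$ vertices have all their subsets of size $k-1$ among them. For $k=3$, this is triangle detection. The usual hypotheses of fine-grained complexity imply that none of these problems has a near-linear algorithm (see Bringmann et al. 2019; Mengel 2025).

**Theorem 5.4.** Suppose $\Theta$ is finite. If $H$ is a hypertree, then the existence of a solution can be decided in time $O(Nm)$. If $H$ is not a hypertree and it can be decided in time $N^{1+o(1)}m^{O(1)}$, then at least one of the following holds:

(i) the orthogonal vectors problem can be solved in time $N^{1+o(1)}d^{O(1)}$;

(ii) for some $k$ with $3\le k\le n$, the $k$-hyperclique problem can be solved in time $N^{1+o(1)}$.

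**Proof:** In a hypertree, use the inward pass, and match the blocks of each meet by radix sorting. If $H$ has a Markov tree but is not a hypertree, Lemma 3.5 gives (i).

Otherwise, apply Theorem 3.4 with the vertices as values, so that $r=O(N)$. We then use the reductions of Brault-Baron (2013). In a simplex, list for each maximal set all orderings of the given sets of vertices. Solutions then correspond to ordered hypercliques. In a cycle, list the edges of the given graph, in both directions, for $\{1,2\}$, $\{2,3\}$, and $\{3,4\}$, and list the pairs of equal vertices for the other maximal sets. Solutions then correspond to ordered triangles.

In either case, obtain the list for a non-maximal $e_i$ by restricting the list for a maximal set containing it. The problem has size $O(N)$, uses $O(\log N)$ copies, and can be written down in near-linear time. ∎

## 6. Hypertree Covers and Iteration

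So far we have worked only with the domains in $H$. We now allow other feasible domains, and we ask whether repeated propagation among them can replace a hypertree cover.

### 6.1. Complete Propagation

Let $\Im$ be a commuting lattice, and let $F$ be a finite subset of $\Im$ containing the distinct domains $h_1,\dots,h_n$, where $n\ge2$. Call a domain in $\Im$ *feasible* if it is below some member of $F$. A *feasible hypertree cover* is a hypertree of feasible domains such that each $h_i$ is below one of them.

When $\Theta$ is finite, constraint propagation proceeds as follows. Give each $h_i$ its list, and give every other $f\in F$ the list $R_f$ of all its blocks. Repeatedly combine a list $R_f$ with the marginal of another list $R_g$ on $f\wedge g$, deleting the blocks that this marginal excludes. The process ends with lists that agree on meets. If they are empty, there is no solution.

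We say that propagation is *complete* if, for every $m$, whenever non-empty finite lists $R_f$, $f\in F$, agree on meets, the lists $R_{h_1},\dots,R_{h_n}$ have a solution. For finite $\Theta$, this says exactly that the process detects every problem without a solution.

### 6.2. Separators and Finite Databases

For a non-empty proper subset $L$ of $I$, define the *separator*

$$s(L)=\Big(\bigvee_{i\in L}h_i\Big)\wedge\Big(\bigvee_{i\notin L}h_i\Big).$$

We say that $L$ *splits at* $x$ if $s(L)\le x$. By convention, $\varnothing$ and $I$ split at every domain.

**Lemma 6.1.** A disjoint union of sets that split at $x$ also splits at $x$.

**Proof:** It suffices to consider non-empty disjoint sets $L$ and $L'$ whose union is not $I$. Let $p$, $q$, and $z$ be the joins of the domains indexed by $L$, by $L'$, and by the rest of $I$. Two uses of the modular law give

$$s(L)\vee s(L')=\big((p\wedge(q\vee z))\vee q\big)\wedge(p\vee z)=(p\vee q)\wedge(q\vee z)\wedge(p\vee z).$$

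This is above $(p\vee q)\wedge z=s(L\cup L')$. ∎

We also use a theorem from database theory. An *inclusion dependency* requires each row of one relation to match some row of another in specified columns. A *conjunctive query* asserts that there are rows, in specified relations, satisfying specified equalities among their entries.

**Lemma 6.2** (Rosati 2011; Bárány, Gottlob, and Otto 2014). Fix finitely many relation symbols and inclusion dependencies. Consider the databases that satisfy the dependencies and have all their relations non-empty. If a finite disjunction of conjunctive queries holds in all the finite ones, then it holds in all of them.

### 6.3. Computational Theory

For sets of variables, the following theorem is due to Greco and Scarcello (2017).

**Theorem 6.3.** In a commuting lattice, propagation is complete if and only if $H$ has a feasible hypertree cover.

**Proof:** Suppose there is a feasible cover, and suppose the lists $R_f$ are non-empty and agree on meets. Give each domain of the cover the marginal of some $R_f$ above it. These marginals agree on meets, so by Theorem 4.2 they come from one non-empty subset of $\Theta^m$. Its marginal on $h_i$ is $R_{h_i}$. So any of its points realizes a solution.

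Now suppose propagation is complete. Set $D=\{f\wedge g\mid f,g\in F\}$. For a domain $y$, define a set of column names by

$$\operatorname{col}(y)=\{x\in D\mid y\not\le x\}\cup\{*\}.$$

The name $*$ serves only to make this set non-empty. Notice that $\operatorname{col}(f\wedge g)$ is contained in both $\operatorname{col}(f)$ and $\operatorname{col}(g)$.

By a *database* we now mean a non-empty set $B_f$ of rows for each $f\in F$, with columns $\operatorname{col}(f)$, such that each row of $B_f$ matches some row of each $B_g$ on $\operatorname{col}(f\wedge g)$. These conditions are inclusion dependencies.

Call a database *good* if there are rows $\rho_i\in B_{h_i}$ with the following property. For every $x\in D$, the set $I$ can be divided into parts that split at $x$, where each part either is a singleton or consists of indices whose rows have the same entry in column $x$. There are finitely many ways to choose these divisions. So goodness is a finite disjunction of conjunctive queries.

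*Step 1. Every finite database is good.* For each $x\in D$ and each $L$ that does not split at $x$, choose points $\theta_{x,L}$ and $\theta'_{x,L}$ that agree on $x$ but not on $s(L)$. If there are no such $x$ and $L$, there is nothing to prove. Otherwise, take one copy of $\Theta$ for each such $x$ and $L$ and each value $v$ in the database.

Associate a block of $f$ with each row $\rho\in B_f$. In the copy $(x,L,v)$, it is the block containing $\theta'_{x,L}$ if $\rho$ has a column $x$ with entry $v$, and the block containing $\theta_{x,L}$ otherwise. Let $R_f$ be the list of these blocks.

Suppose rows of $B_f$ and $B_g$ match on $\operatorname{col}(f\wedge g)$. In a copy with $f\wedge g\not\le x$, they select the same point. In a copy with $f\wedge g\le x$, the two available points agree on $f\wedge g$. So their blocks lie in the same block of $f\wedge g$. It follows that the lists agree on meets.

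By completeness there is a solution, given by rows $\rho_1,\dots,\rho_n$. Fix $x$ and $v$, and let $L$ consist of the $i$ for which $\rho_i$ has entry $v$ in column $x$. If $L$ did not split at $x$, then in the copy $(x,L,v)$ some point would realize $\theta_{x,L}[L:\theta'_{x,L}]$. This would make the two points agree on $s(L)$. So $L$ splits at $x$.

If $\rho_i$ has no column $x$, then $h_i\le x$, and so $\{i\}$ splits at $x$. Thus the database is good.

*Step 2. An infinite database.* Construct a rooted tree with nodes labelled by members of $F$, in which every node has one child with each label. Give the root a row of distinct values. A child labelled $g$ of a node labelled $f$ inherits its parent's entries in $\operatorname{col}(f\wedge g)$ and receives entirely new values in its other columns.

These rows form a database. By Step 1 and Lemma 6.2, it is good. Choose nodes $u_1,\dots,u_n$, labelled $h_1,\dots,h_n$, whose rows show this. Let $T$ be the smallest subtree containing them.

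Consider an edge $e$ of $T$ whose ends are labelled $f$ and $g$, and set $x=f\wedge g$. Column $x$ is not inherited across $e$. So nodes on opposite sides of $e$ never have the same entry in that column. Let $L_e$ be the set of $i$ for which $u_i$ is on a given side of $e$. Then $L_e$ is a union of parts of the division for $x$. By Lemma 6.1,

$$s(L_e)\le f\wedge g.\tag{6.1}$$

*Step 3. The cover.* For each node $u$ of $T$, let $k_u$ be the join of the separators $s(L_e)$ for the edges $e$ at $u$, together with $h_i$ if $u=u_i$. By (6.1), $k_u$ is below the label of $u$. So these domains are feasible, and they cover $H$.

For any edge $e$, the domain $k_u$ is below the join of the $h_i$ on $u$'s side of $e$. This is because every edge at $u$ has one of its two sides contained in that side of $e$.

Order $T$ outward, and suppose $u$ is attached by the edge $e$ to the earlier node $b$. All earlier nodes are on $b$'s side of $e$. Hence

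$$k_u\wedge\bigvee_{w\text{ earlier}}k_w\ \le\ s(L_e)\ \le\ k_u\wedge k_b.$$

This gives (2.1). By Lemma 2.1, the domains $k_u$ form a hypertree. ∎

## 7. Examples and Other Comments

### 7.1. Linear Forms

Let $K$ be an infinite field and $\Theta=K^d$. A matrix $A_i$ defines the partition $h_i$ whose blocks are the level sets of $z\mapsto A_iz$. Such partitions form a commuting lattice, in which joins and meets are sums and intersections of row spaces. By Lemma 2.1, $H$ is a hypertree exactly when its row spaces satisfy (2.1).

For example, over the rationals the three forms $z_1-z_2$, $z_2-z_3$, and $z_1+z_3$ are independent, so they form a hypertree. If we replace the last with $z_1-z_3$, they do not. The variables appearing in the forms are the same in both cases.

**Corollary 7.1.** For linear forms over an infinite field, Theorems 4.1, 4.2, 5.1, and 6.3 hold with $m$ restricted to 1.

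Suppose further that $K=\mathbb Q$, the $A_i$ are integer matrices, and $H$ is not a hypertree. Then some $k$-hyperclique problem reduces in near-linear time to the following question. Given lists $R_i$ of $N$ integer vectors with entries of $O(\log N)$ bits, is there $z\in\mathbb Q^d$ with $A_iz\in R_i$ for every $i$?

**Proof:** Identify blocks with values of $A_iz$. There is a matrix $M$ such that a tuple $y$ of values is realized exactly when $My=0$.

Given a problem on $\Theta^m$, consider the sequences $(My_1,\dots,My_m)$ for its listed tuples, where $y_t$ is the part of the tuple in copy $t$. Consider also the differences between members of the same list. These give finitely many sequences $(w_1,\dots,w_m)$ of vectors. Since $K$ is infinite, there are scalars $\lambda_t$ such that $\sum_t\lambda_tw_t\ne0$ for every non-zero sequence among them.

The map $(z_1,\dots,z_m)\mapsto\sum_t\lambda_tz_t$ then carries the problem to one on $\Theta$, with one-to-one correspondences between the lists and between the solutions. It carries blocks into blocks for every domain, so it preserves compatibility and agreement on meets. Thus every counterexample and lower bound transfers to one copy.

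For the last assertion, $H$ has no Markov tree, because all its domains commute. So we may use the reduction in the proof of Theorem 5.4. It draws its coordinates from a fixed finite set of points, which we scale to be integral. Taking $M$ integral as well, the $w_t$ have bounded integer entries. We may therefore take $\lambda_t=B^t$ for a sufficiently large constant $B$. Since $m=O(\log N)$, the resulting numbers have $O(\log N)$ bits. ∎

### 7.2. What Non-Modular Examples Can Do

Suppose $C_H(N)=N^{1+o(1)}$. By Theorem 5.1, $H$ is a hypertree. Introduce one variable for each node of its Markov tree, whose value is a block of $h_i$, and one for each edge, whose value is a block of $h_i\wedge h_j$. Then every problem for $H$ becomes a problem of the same size on an ordinary hypertree of variables. In this sense, non-modular lattices of partitions give no new examples of near-linear computation with sparse tables.

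They do give new examples in which propagation is correct. Let $\Theta=\{(0,0),(0,1),(1,1)\}$, with the two coordinate partitions. Their blocks in $\Theta^m$ correspond to subsets $B$ and $A$ of a set with $m$ elements, and two blocks intersect when $B\subseteq A$. Propagation from the first domain to the second is the passage from the masses of a belief function to its degrees of belief.

This family has a Markov tree but is not a hypertree. A program that finds the degrees of belief for $N$ given sets yields one for (2.2) with $2N$ more operations. So with $N$ focal sets, such a program needs $N^{2-o(1)}$ operations in the worst case. When all $2^m$ subsets are listed, on the other hand, the fast Möbius transform takes only $O(m2^m)$ additions (Kennes 1992). Sparse tables are therefore essential to Theorem 5.1.

### 7.3. The Need for Copies

Let $\Theta=\{1,2,3\}\times\{0,1\}$. Let $h_i$ put $(i,0)$ and $(i,1)$ in one block and separate all other points. Every two-element subset of $\{1,2,3\}$ is linked. So the construction of Theorem 3.4 gives a simplex, and the counterexample of Theorem 4.1 applies.

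On a single copy, however, pairwise compatible distributions are jointly compatible. On the two points with first coordinate $i$, the two domains other than $h_i$ prescribe the same probabilities, and $h_i$ prescribes only their sum. So Theorem 4.1 would be false in general if $m$ were restricted to 1.

## References

Atserias, A., A. Bulatov, and V. Dalmau (2007). On the power of $k$-consistency. *Proceedings of ICALP 2007*.

Atserias, A., and P. G. Kolaitis (2023). Consistency of relations over monoids. arXiv:2312.02023.

Bárány, V., G. Gottlob, and M. Otto (2014). Querying the guarded fragment. *Logical Methods in Computer Science* **10**(2).

Beeri, C., R. Fagin, D. Maier, and M. Yannakakis (1983). On the desirability of acyclic database schemes. *Journal of the ACM* **30** 479-513.

Blekherman, G., R. Sinn, and M. Velasco (2017). Do sums of squares dream of free resolutions? *SIAM Journal on Applied Algebra and Geometry* **1** 175-199.

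Brault-Baron, J. (2013). De la pertinence de l'énumération: complexité en logiques propositionnelle et du premier ordre. Doctoral dissertation, Université de Caen.

Bringmann, K., N. Fischer, and M. Künnemann (2019). A fine-grained analogue of Schaefer's theorem in P: Dichotomy of $\exists^k\forall$-quantified first-order graph properties. *Proceedings of the Computational Complexity Conference*.

Carmeli, N., and M. Kröll (2017). Enumeration complexity of conjunctive queries with functional dependencies. arXiv:1712.07880.

Duchet, P. (1978). Propriété de Helly et problèmes de représentation. *Colloques Internationaux du CNRS* **260** 117-118.

Eisenbud, D., M. Green, K. Hulek, and S. Popescu (2006). Small schemes and varieties of minimal degree. *American Journal of Mathematics* **128** 1363-1389.

Fagin, R. (1977). Multivalued dependencies and a new normal form for relational databases. *ACM Transactions on Database Systems* **2** 262-278.

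Fan, A. Z., P. Koutris, and H. Zhao (2024). Tight bounds of circuits for sum-product queries. *Proceedings of PODS 2024*. doi:10.1145/3651588.

Flament, C. (1978). Hypergraphes arborés. *Discrete Mathematics* **21** 223-227.

Greco, G., and F. Scarcello (2017). The power of local consistency in conjunctive queries and constraint satisfaction problems. *SIAM Journal on Computing* **46** 1111-1145.

Jerrum, M., and M. Snir (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* **29** 874-897.

Kennes, R. (1992). Computational aspects of the Möbius transformation of graphs. *IEEE Transactions on Systems, Man, and Cybernetics* **22** 201-223.

Loomis, L. H., and H. Whitney (1949). An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society* **55** 961-962.

*Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints* (2026). arXiv:2612.07381.

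Majdoddin, R. (2026). Thin matrix products up to $D\le N^{0.172}$ and lossless reductions for 3SUM, Exact Triangle and APSP, with 3SUM over abelian groups and a dichotomy for coordinatewise problems. arXiv:2610.17420.

Mehlhorn, K. (1979). Some remarks on Boolean sums. *Acta Informatica* **12** 371-375.

Mengel, S. (2025). Lower bounds for conjunctive query evaluation. arXiv:2506.17702.

Pippenger, N. (1980). On another Boolean matrix. *Theoretical Computer Science* **11** 49-56.

Rosati, R. (2011). On the finite controllability of conjunctive query answering in databases under open-world assumption. *Journal of Computer and System Sciences* **77** 572-594.

Shafer, G. (1991). An axiomatic study of computation in hypertrees. Working Paper 232, School of Business, University of Kansas.

Shafer, G., P. Shenoy, and K. Mellouli (1987). Propagating belief functions in qualitative Markov trees. *International Journal of Approximate Reasoning* **1** 349-400.

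Slater, P. J. (1978). A characterization of SOFT hypergraphs. *Canadian Mathematical Bulletin* **21** 335-337.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory of Probability and Its Applications* **7** 147-163.
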